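# Structural controllability without genericity: lower bounds, and undecidability for a free common order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belur and Sivasubramanian showed that generic controllability of a linear differential-algebraic system can be decided in polynomial time from a bipartite graph whose edge weights are the degrees of the entries of a polynomial matrix. This paper asks how far the genericity assumption can be removed. A *realization* of the graph is a real polynomial matrix with exactly the prescribed zero pattern and degrees. We show that the existence of a controllable realization is $\exists\mathbb R$-complete when the weights are $0$ and $1$, is NEXP-hard when they are $0$ and $N$ with $N$ given in binary, and is undecidable when they are $0$ and $N$ with the common order $N$ left free. The last result comes from an explicit construction. For every integer polynomial $P$ there is a graph that has a controllable realization of order $N$ exactly when $P$ has an integer zero with all coordinates in $[-N,N]$. These lower bounds hold for connected graphs with no redundant edges and at most three edges at each vertex. They apply equally to the existence of a unimodular matrix with prescribed entry degrees. In contrast, whether *every* realization is controllable can be decided in linear time, with no assumption on the rank.

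## 1 Introduction and related work

Structural methods decide controllability from the pattern of a model, without knowledge of its coefficients; see Lin [9] and Murota [13]. For state space systems a negative answer is final. Controllability amounts to the non-vanishing of a polynomial in the coefficients, so if it fails generically then it fails for all values. Belur and Sivasubramanian [1] gave a structural test for differential-algebraic systems $M(\frac{d}{dt})w=0$ of any order. They record the degrees of the entries of $M$ as edge weights in a bipartite graph, remove the 'redundant' edges, and inspect the connected components. The test uses the weights only through which of them are zero.

In this setting a negative answer is no longer final. A generic $2\times2$ matrix with entries of degree one describes an uncontrollable system. However,
$$\begin{bmatrix}s+1&s\\ s&s-1\end{bmatrix}$$
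has determinant $-1$ and describes a controllable one. One would like to refine the test so that it also reports whether its verdict has exceptions.

We show that for the negative verdict there is no efficient refinement. Deciding whether some real matrix with the prescribed degrees is controllable is complete for the existential theory of the reals, already for first order equations. With the weights written in binary the problem is NEXP-hard, which gives an unconditional exponential lower bound. If all nonconstant entries have a common degree $N$, the test of [1] gives one answer for all $N\ge1$, yet no algorithm decides whether that answer has an exception for some $N$. For the positive verdict, on the other hand, we give a linear time refinement.

The lower bounds are also statements about polynomial matrices, since they concern which arrays of degrees occur among unimodular matrices. We know of no earlier lower bound for this question. It is related to the study of potentially nilpotent patterns [2], because $I-sA$ is unimodular exactly when $A$ is nilpotent. The closest hardness results known to us are those of Buss, Frandsen and Shallit [3] on singularity of matrices with fixed entries and repeated unknowns, and of Kim and Roush [8] on the least rank of a matrix of power series with prescribed orders. Both encode polynomial equations over the coefficient field, and such equations are decidable over $\mathbb R$. In our problem no nonzero coefficient is fixed and no unknown is repeated, and we encode equations over the ring $\mathbb R[s]$.

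Several tools are borrowed. Writing a sum over paths as a determinant is standard [20]. Arithmetic by points and lines goes back to von Staudt and underlies Mnëv's universality theorem [12]. Plaisted [16] encoded Boolean data by divisors of $s^N-1$. Denef [4] defined the integers in $\mathbb R[s]$ by a Pell equation, and Pheidas and Zahidi [15] proved undecidability with only a predicate for nonconstant polynomials. The step supplied here, Theorem 6, makes these tools available when nothing but the degrees of independent entries can be prescribed.

Controllability for all values of the coefficients is called strong structural controllability [11]. Jia et al. [6] characterize it for state space systems through a test for full rank of a pattern, and Shali et al. [19] give a sufficient condition for regular descriptor systems. Our criterion is for the degree patterns of [1]. It covers realizations of any rank, including the non-minimal descriptions considered there.

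Section 2 fixes the terminology. Section 3 encodes systems of equations in weighted graphs, and Section 4 derives the lower bounds, which are the main results. Section 5 gives the linear time algorithm. Section 6 explains why state space systems escape the lower bounds, and Section 7 lists what remains open.

## 2 Preliminaries

This section recalls what we need about behaviors, weighted graphs and decision problems.

### 2.1 Polynomial matrices and behaviors

We write $\mathcal D_d$ for the set of real polynomials of degree exactly $d$, so that $\mathcal D_0=\mathbb R\setminus\{0\}$. We write $\mathcal P_d$ for those of degree at most $d$, including zero. A square polynomial matrix is *unimodular* if its determinant lies in $\mathcal D_0$.

**Proposition 1** ([17]). *The set of smooth solutions of $M(\frac d{dt})w=0$ is a controllable behavior if and only if the rank of $M(\lambda)$ is the same for all $\lambda\in\mathbb C$.*

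In this case we call $M$ controllable. A square nonsingular $M$ is controllable if and only if it is unimodular.

### 2.2 Weighted bipartite graphs and their realizations

Let $G=(R,C;E)$ be a bipartite graph with non-negative integer edge weights. A *realization* of $G$ is a matrix with rows $R$ and columns $C$ whose entry lies in $\mathcal D_d$ at each edge of weight $d$, and is zero where there is no edge. The graph is *structurally controllable* if its generic realization is controllable.

Suppose some matching saturates $R$. An edge is *redundant* if no such matching contains it, and $G_{nr}$ denotes $G$ without its redundant edges.

**Proposition 2** ([1, Theorem 5]). *Suppose some matching saturates $R$. Then $G$ is structurally controllable if and only if every component of $G_{nr}$ with equally many rows and columns has only edges of weight zero.*

**Definition 3.** A *template* is a bipartite graph $G$ whose edges are labelled with the symbols $0$, $1$ and $N$. Substituting a positive integer for $N$ gives a weighted graph $G(N)$. The template is *tight* if

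1. it is connected, every edge lies in a perfect matching, and every vertex meets at most three edges;
2. some edge is labelled $N$;
3. for every $N\ge1$, every realization of $G(N)$ is nonsingular.

By Proposition 2, a tight template is structurally uncontrollable for every $N$. Its controllable realizations are exactly its unimodular ones.

### 2.3 Decision problems

Hardness refers to polynomial time many-one reductions. We use three standard problems.

**Real feasibility.** Does a given finite system of polynomial equations with integer coefficients have a real solution? This problem is complete for the class $\exists\mathbb R$, which contains NP [18].

**Tiling.** The input is a finite set $\Gamma$, an element $\tau_0\in\Gamma$, relations $H,V\subseteq\Gamma\times\Gamma$, and an integer $k\ge1$ in binary. Is there a map $\chi:\{0,\dots,k-1\}^2\to\Gamma$ with $\chi(0,0)=\tau_0$ such that
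$$(\chi(x,y),\chi(x+1,y))\in H,\qquad(\chi(x,y),\chi(x,y+1))\in V$$
wherever these pairs are defined? This problem is complete for NEXP, nondeterministic exponential time [14, Chapter 20].

**Hilbert's tenth problem.** Does a given polynomial with integer coefficients have an integer zero? This problem is undecidable [10].

For a graph with given numerical weights, the existence of a controllable realization is a first order sentence about real numbers. It is therefore decidable, by Tarski's theorem.

## 3 Polynomial matrices: non-generic properties

In this section we show that the single condition 'the determinant is constant' can express a whole system of equations over $\mathbb R[s]$. We first work with feedforward networks and then close a loop around them.

A *network* is an acyclic directed graph with a source and a different sink, in which every vertex and arc lies on a path from source to sink. Parallel arcs are allowed, and each arc is labelled $0$, $1$ or $N$. Fix a value $N\ge1$. A *filling* puts an element of $\mathcal D_d$ on each arc of label $d$. Its *transfer* is the sum, over all paths from source to sink, of the product of the polynomials on the path. We write $T(D)$ for the set of transfers of a network $D$.

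Series and parallel connection multiply and add transfers. More generally, substituting a network $D$ for an arc has the effect of letting that arc carry any element of $T(D)$.

**Lemma 4.** *Each of the sets $\mathcal D_0$, $\mathcal D_1$, $\mathcal D_N$, $\mathbb R$ and $\mathcal P_{mN}$, for fixed $m\ge1$, is the set of transfers of a network that does not depend on the value of $N$. The label $1$ is needed only for $\mathcal D_1$.*

**Proof.** Single arcs give the first three sets. Every $f\in\mathcal P_d$ equals $(f+cs^d)-cs^d$, and both terms have degree $d$ for a suitable $c$. Thus two parallel arcs give $\mathbb R$ or $\mathcal P_N$. For $m\ge2$, division by $s^N$ shows that
$$\mathcal P_{mN}=\{fg+h: f,h\in\mathcal P_N,\ g\in\mathcal P_{(m-1)N}\}.$$
The claim follows by induction on $m$. $\square$

We call these networks *blocks*. The next lemma converts a network into a template.

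**Lemma 5.** *From a network $D$ one can construct in polynomial time a template that satisfies condition 1 of Definition 3 and uses the labels of $D$ together with $0$. For every $N\ge1$, the determinants of its realizations form the set*
$$\{a+bF:\ a,b\in\mathcal D_0,\ F\in T(D)\}.\tag{1}$$

**Proof.** Put an arc labelled $0$ in series with each arc. This removes parallel arcs and does not change $T(D)$. Let $o$ be the source and $f$ the sink.

Take one row and one column for each vertex. For every arc $u\to v$, join row $u$ to column $v$ by an edge with the label of that arc. Add edges labelled $0$ at all diagonal positions and at position $(f,o)$.

After each row is divided by its diagonal entry, a realization has the form $I-A-\gamma e_fe_o^T$. Here $A$ is the matrix of an arbitrary filling, $\gamma\in\mathcal D_0$ is arbitrary, and $e_v$ denotes a unit vector. Since $A$ is nilpotent, $\det(I-A)=1$, and the $(o,f)$ entry of $(I-A)^{-1}=\sum_j A^j$ is the transfer $F$. Hence
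$$\det(I-A-\gamma e_fe_o^T)=1-\gamma F.$$
Restoring the diagonal entries gives (1).

The graph is connected, and its diagonal edges form a perfect matching. Every other edge corresponds to an arc on a directed cycle of $D$ with $f\to o$ added. That cycle, together with the diagonal edges of the vertices outside it, is a perfect matching.

It remains to reduce the number of edges at a vertex. Suppose a column $v$ meets at least four edges. Replace it by columns $v'$ and $v''$, giving two of the edges to $v'$ and the rest to $v''$. Add a row joined to $v'$ and $v''$ by edges labelled $0$.

In a realization of the new graph, let $\alpha,\beta$ be the entries of the new row, and let $m',m''$ be the remaining parts of the two columns. One column operation shows that the determinant is $\pm\alpha$ times that of the smaller matrix with column $v$ equal to $m''-(\beta/\alpha)m'$. The supports of $m'$ and $m''$ are disjoint. Hence this smaller matrix realizes the old graph, and every realization of the old graph arises in this way. The set (1) is therefore unchanged.

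Each old perfect matching extends by matching the new row to the unused copy of $v$. Thus every edge, including the two new ones, still lies in a perfect matching. Connectedness is also preserved. Rows are split in the same way. Each split lowers $\sum_v\max(\deg v-3,0)$ by one, so linearly many splits suffice. $\square$

A *basic system* has finitely many unknowns, each with one of the domains
$$\mathbb R,\qquad\mathcal D_1,\qquad\mathcal D_N,\qquad\mathcal P_{2N}.$$
Its equations have the form $xy=z$ or $x+y=z$. Here $x,y,z$ are *symbols*, meaning unknowns or the constant $1$, and they need not be distinct. Whether the system has a solution may depend on $N$.

**Theorem 6.** *From a basic system one can construct in polynomial time a tight template $G$ such that, for every $N\ge1$, the graph $G(N)$ has a controllable realization if and only if the system has a solution for this $N$. The label $1$ occurs only if the domain $\mathcal D_1$ is used.*

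The proof first expresses the equations by incidences of points and lines. It then gives each incidence its own range of degrees within a single transfer, so that different incidences cannot cancel each other.

**Proof.** Add the equations $1\cdot x=x$ and $x\cdot1=x$ for every symbol $x$, including $x=1$. This does not change the solutions.

**Step 1: Points and lines.** Points and lines are triples of polynomials. A point $p$ *lies on* a line $q$ if their dot product $p\cdot q$ is zero. For every symbol $x$ introduce the lines
$$\ell^1_x=(x,-1,0),\qquad\ell^2_x=(0,x,-1),\qquad\ell^3_x=(x,0,-1).$$
For every equation $x+y=z$ introduce a further line $\sigma=(x,1,-1)$. For every equation introduce points as follows.

| Equation | Point | Required to lie on |
|---|---|---|
| $xy=z$ | $(1,x,z)$ | $\ell^1_x,\ \ell^2_y,\ \ell^3_z$ |
| $x+y=z$ | $(0,1,1)$ | $\ell^2_1,\ \sigma$ |
| | $(1,0,x)$ | $\ell^3_x,\ \sigma$ |
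| | $(1,y,z)$ | $\ell^1_y,\ \ell^3_z,\ \sigma$ |

A *configuration* is a choice of all coordinates of these triples, made independently for every occurrence. A coordinate written $0$ must be zero. A coordinate written $\pm1$ may be any nonzero real number. A coordinate written as an unknown may be any element of the domain of that unknown. We claim that some configuration has all the required incidences if and only if the system has a solution.

A solution, substituted into the triples as written, gives such a configuration.

Conversely, take a configuration with the required incidences. Every permitted set of values is closed under multiplication by nonzero reals. We may therefore rescale any triple. We may also multiply one coordinate of all lines by $\gamma\in\mathcal D_0$ and the same coordinate of all points by $1/\gamma$.

Apply the second operation to the first and third coordinates, so that $\ell^1_1$ and $\ell^2_1$ become proportional to $(1,-1,0)$ and $(0,1,-1)$. Then rescale each line so that its coordinate written $-1$ equals $-1$, and each point so that its first nonzero coordinate equals $1$. Now
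$$\ell^1_x=(x_1,-1,0),\qquad\ell^2_x=(0,x_2,-1),\qquad\ell^3_x=(x_3,0,-1).$$
If $x$ is an unknown, then $x_1,x_2,x_3$ lie in its domain. If $x$ is the symbol $1$, then $x_1=x_2=1$.

The point of an equation $xy=z$ lies on $\ell^1_x$ and $\ell^3_z$, so it equals $(1,x_1,z_3)$. Its incidence with $\ell^2_y$ gives $x_1y_2=z_3$. The added equations therefore give $x_1=x_2=x_3$ for every symbol. Call this common value $\hat x$. These values satisfy all the product equations, and $\hat1=1$.

For an equation $x+y=z$, the incidences with the lines $\ell$ force its three points to be $(0,1,1)$, $(1,0,\hat x)$ and $(1,\hat y,\hat z)$. The first two force $\sigma=(\hat x,1,-1)$. The third then gives $\hat x+\hat y=\hat z$. This proves the claim.

**Step 2: One network for all incidences.** Number the points $p_1,\dots,p_a$ and the lines $q_1,\dots,q_b$. Take a source, a sink, a vertex for each point and each line, and three vertices $h_1,h_2,h_3$. Connect them as follows.

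- Join the source to $p_i$ by a path of $5i$ arcs labelled $N$.
- Join $q_j$ to the sink by a path of $5aj$ arcs labelled $N$.
- Join $p_i$ to $h_c$ by the block for the permitted values of coordinate $c$ of $p_i$, unless that coordinate is written $0$. Join $h_c$ to $q_j$ in the same way.
- If $p_i$ is not required to lie on $q_j$, join $p_i$ to $q_j$ by the block for $\mathcal P_{4N}$.

The point of $1\cdot1=1$ and the lines $\ell^1_1,\ell^2_1$ put every $h_c$ on a path from source to sink. Every point and line has a coordinate not written $0$. Thus we obtain a network $D$, and its size is polynomial.

A filling of $D$ determines a configuration, and every configuration occurs. The transfer is
$$F=\sum_{i,j}u_i\,Z_{ij}\,v_j,\qquad Z_{ij}=p_i\cdot q_j+g_{ij}.$$
Here $\deg u_i=5iN$ and $\deg v_j=5ajN$. The term $g_{ij}$ is zero for a required incidence, and is an arbitrary element of $\mathcal P_{4N}$ otherwise.

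All coordinates lie in $\mathcal P_{2N}$, so $Z_{ij}\in\mathcal P_{4N}$. If $Z_{ij}\ne0$, then
$$5N(i+aj)\le\deg(u_iZ_{ij}v_j)\le5N(i+aj)+4N.$$
The integers $i+aj$ are positive and distinct, so these intervals are disjoint. Consequently $F=0$ if all the $Z_{ij}$ vanish, and $F$ is nonconstant otherwise.

When no incidence is required, we can make $Z_{ij}$ vanish by choosing $g_{ij}=-p_i\cdot q_j$. By Step 1, therefore, $0\in T(D)$ if and only if the system has a solution.

**Step 3: Closing the loop.** Apply Lemma 5 to $D$. Since every transfer is zero or nonconstant, no determinant in (1) is zero. Hence the template is tight. A determinant in (1) is constant exactly when $F=0$, which completes the proof. $\square$

In the next section we write general polynomial equations with integer coefficients. Such equations are turned into a basic system by naming each intermediate result with a new unknown of domain $\mathcal P_{2N}$. Subtraction is expressed by addition, zero by $x+x=x$, and powers by repeated squaring. Every solution of the basic system solves the original equations. A solution of the original equations extends to the basic system provided its intermediate results have degree at most $2N$.

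## 4 Controllable realizations

This section contains the main results. We consider in turn order one, order given in binary, and unspecified order.

**Theorem 7.** *Deciding whether a bipartite graph with weights $0$ and $1$ has a controllable realization is $\exists\mathbb R$-complete. It is hard already for graphs $G(1)$ with $G$ a tight template.*

**Proof. (Hardness:)** Apply Theorem 6 to an instance of real feasibility, giving its unknowns the domain $\mathbb R$, and put $N=1$.

**(Membership:)** We claim that a realization $M$ is controllable if and only if $MXM=M$ for some real polynomial matrix $X$ of degree at most $|R|$.

If $MXM=M$, then $M(\lambda)X(\lambda)$ is idempotent and has the same rank as $M(\lambda)$. This rank equals the trace of the idempotent. It is therefore continuous in $\lambda$, and hence constant.

Conversely, a controllable pencil has no finite elementary divisors. By Kronecker's theorem [5, Chapter XII], constant real transformations bring it to a direct sum of a zero block, blocks $I+sJ$ with $J$ nilpotent, and rectangular bidiagonal blocks. Each bidiagonal block takes the form $I+sJ$ when one row or column is deleted. Thus each nonzero block has a one-sided polynomial inverse of degree at most $|R|$. These inverses give $X$.

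The condition $MXM=M$ is a system of cubic equations of polynomial size in the coefficients. The condition that a leading coefficient $c$ be nonzero is expressed by $cc'=1$. $\square$

The algorithm of [1] runs in polynomial time even when the weights are written in binary, since it only tests them for zero. For this input format we obtain a lower bound that needs no complexity assumption.

**Theorem 8.** *Deciding whether a bipartite graph with weights written in binary has a controllable realization is NEXP-hard. This holds already for graphs $G(N)$ with $G$ a tight template labelled by $0$ and $N$ only. Hence there is an $\varepsilon>0$ such that no deterministic algorithm solves the problem in time $O(2^{n^\varepsilon})$, where $n$ is the input length.*

**Proof.** Take an instance $(\Gamma,\tau_0,H,V,k)$ of tiling. Let $L$ be the least power of two greater than $k$, and put $N=L^2$.

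**Step 1: Equations between subsets.** Identify a subset $S$ of $\mathbb Z/N\mathbb Z$ with the element $\sum_{j\in S}z^j$ of $\mathbb Z[z]/(z^N-1)$. Consider the following equations in unknown subsets $Y,Q,S',S_\tau,S^H_{\tau\sigma},S^V_{\tau\sigma}$:
$$
\begin{gathered}
Y+z^k=zY+1,\qquad Q+z^{kL}Y=z^LQ+Y,\\
\sum_{\tau\in\Gamma}S_\tau=Q,\qquad S_{\tau_0}=1+S',\\
zS_\tau+S_\sigma=S^H_{\tau\sigma}\quad\text{for }(\tau,\sigma)\notin H,\\
z^LS_\tau+S_\sigma=S^V_{\tau\sigma}\quad\text{for }(\tau,\sigma)\notin V.
\end{gathered}\tag{2}
$$
We claim that (2) is solvable exactly when a tiling exists.

Suppose (2) holds. The first equation says that the indicator function of $Y$ rises at $0$, falls at $k$, and changes nowhere else. Thus $Y=\{0,\dots,k-1\}$. For fixed $x\in Y$, the second equation says the same about the indicator function of $\{y\in\mathbb Z/L\mathbb Z:x+Ly\in Q\}$. Hence $Q$ contains
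$$Q_0=\{x+Ly:0\le x,y<k\}.$$
The sets $S_\tau$ partition $Q$, and $0\in S_{\tau_0}$. Define $\chi(x,y)=\tau$ when $x+Ly\in S_\tau$. A sum of two subsets is a subset exactly when they are disjoint. So the last two lines of (2) exclude all forbidden pairs, and $\chi$ is a tiling.

Conversely, a tiling gives a solution with $Y=\{0,\dots,k-1\}$, $Q=Q_0$ and $S_\tau=\{x+Ly:\chi(x,y)=\tau\}$. Indeed, since $k<L$, the shifts by $1$ and by $L$ relate two elements of $Q_0$ only when they are horizontal or vertical neighbors, respectively.

**Step 2: Testing each equation at one point.** Let $\omega\in\mathbb C$ satisfy $\omega^{N/2}=-1$. As $N$ is a power of two, $\omega$ is a primitive $N$-th root of unity. For a subset $S$ put
$$h_S(\xi)=\prod_{j\in S}(1-\omega^j\xi).$$
Every equation in (2) has the form $\sum_i z^{e_i}A_i=\sum_i z^{f_i}A'_i$. Each $A_i$ and $A'_i$ is an unknown subset or $\{0\}$, and each side has at most $r=|\Gamma|+1$ terms. By unique factorization, the equation holds if and only if
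$$g(\xi)=\prod_i h_{A_i}(\omega^{e_i}\xi)-\prod_i h_{A'_i}(\omega^{f_i}\xi)$$
is the zero polynomial.

Each of the two products has at most $rN$ linear factors. The coefficients of $g$ thus lie in $\mathbb Z[\omega]$, and all their conjugates have modulus at most $K=2^{rN+1}$.

Suppose $g\ne0$. The norm of its leading coefficient is a nonzero integer and is a product of $N/2$ conjugates. That coefficient therefore has modulus at least $K^{1-N/2}$. By Cauchy's bound, every root of $g$ has modulus at most
$$1+K^{N/2}<K^N\le B,\qquad\text{where } B=2^{2rN^2}.$$
Hence $g=0$ if and only if $g(B)=0$.

**Step 3: The basic system.** We represent complex constants and complex polynomials by their real and imaginary parts.

Introduce an unknown $t\in\mathcal P_{2N}$ and require $t^N$ to equal an unknown of domain $\mathcal D_N$. This forces $\deg t=1$, so $\mathbb C[s]=\mathbb C[t]$. Introduce a complex constant $\omega$ with $\omega^{N/2}=-1$.

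For each unknown subset introduce complex polynomials $h,\tilde h,W$ with
$$h\tilde h=1-t^N,\qquad h=1+tW.$$
Since $1-t^N=\prod_{j=0}^{N-1}(1-\omega^jt)$, these equations say exactly that $h=h_S(t)$ for some subset $S$. For the fixed subset $\{0\}$ use $h=1-t$.

For each shift $e$ that is needed, the value $h_S(\omega^eB)$ is the unique constant $c$ such that
$$h=c+(t-\omega^eB)W'$$
for some polynomial $W'$. Introduce these constants, polynomials and equations. Finally, impose on the constants the equation $g(B)=0$ for each equation of (2).

By Steps 1 and 2, the resulting system is solvable exactly when a tiling exists. In the solution obtained from a tiling with $t=s$, all intermediate results have degree at most $N$. Each of $t^N$, $\omega^e$ and $B$ takes $O(\log(rN))$ operations by repeated squaring. The system thus has size polynomial in $|\Gamma|$ and $\log k$, and it does not use the domain $\mathcal D_1$. Theorem 6 completes the reduction.

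For the last assertion, the time hierarchy theorem gives a language in NEXP that cannot be decided in deterministic time $O(2^m)$ on inputs of length $m$. It reduces to our problem with output length at most $m^c$, for some $c$ and all large $m$. Take $\varepsilon=1/c$. $\square$

To treat a free order we need the solutions of a polynomial Pell equation. The following lemma is known [4, 15], and we include its short proof.

**Lemma 9.** *Let $t\in\mathbb R[s]$, and consider*
$$X^2-(t^2-1)Y^2=1,\qquad X,Y\in\mathbb R[s].\tag{3}$$
*If $t$ is constant, then $X$ is constant in every solution. If $\deg t=\delta\ge1$, the solutions are pairs $\pm(X_n,Y_n)$, $n\in\mathbb Z$, which satisfy*
$$\deg X_n=|n|\delta,\qquad Y_n\equiv n\pmod{t-1}.$$

**Proof.** If $t$ is constant, choose $\rho\in\mathbb C$ with $\rho^2=t^2-1$. Then $X+\rho Y$ and $X-\rho Y$ are units of $\mathbb C[s]$, so their sum is constant.

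Otherwise work in the field of real Laurent series in $1/s$, to which the degree extends. Put $\rho=t(1-t^{-2})^{1/2}$, using the binomial series, and $\alpha=t+\rho$. Both have degree $\delta$, and $\alpha^{-1}=t-\rho$. Define
$$X_n=\frac{\alpha^n+\alpha^{-n}}2,\qquad Y_n=\frac{\alpha^n-\alpha^{-n}}{2\rho}.$$
These pairs solve (3), and $\deg X_n=|n|\delta$. Both sequences satisfy $Z_{n+1}+Z_{n-1}=2tZ_n$, with $(X_0,X_1)=(1,t)$ and $(Y_0,Y_1)=(0,1)$. Hence they consist of polynomials, and $Y_n\equiv n$ modulo $t-1$.

For any solution put $\beta=X+\rho Y$. Then $\beta^{-1}=X-\rho Y$, so $\beta$ determines the solution. These elements $\beta$ form a multiplicative group containing $\alpha$. After multiplying by a power of $\alpha$, we may assume $0\le\deg\beta<\delta$. Then $2\rho Y=\beta-\beta^{-1}$ has degree less than $\deg\rho$. This forces $Y=0$ and $\beta=\pm1$. So the original $\beta$ is $\pm\alpha^n$ for some $n$. $\square$

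**Theorem 10.** *From a polynomial $P\in\mathbb Z[n,a_1,\dots,a_k]$ one can construct a tight template $G$ such that, for every $N\ge1$, the following are equivalent.*

- *The graph $G(N)$ has a controllable realization.*
- *There are integers $a_1,\dots,a_k\in[-N,N]$ with $P(N,a_1,\dots,a_k)=0$.*

*If $P$ does not involve $n$, then $G$ uses only the labels $0$ and $N$.*

**Proof.** By Theorem 6, it suffices to give a basic system that is solvable exactly under the second condition.

**Case 1: $P$ does not involve $n$.** Take unknowns $X\in\mathcal D_N$ and $t,Y\in\mathcal P_{2N}$, subject to (3). For each $i$ take unknowns $a_i\in\mathbb R$ and $U_i,V_i,W_i\in\mathcal P_{2N}$. Require $U_i$ to be a sum of two unknowns of domain $\mathcal D_N$, which means exactly that $U_i\in\mathcal P_N$. Impose
$$U_i^2-(t^2-1)V_i^2=1,\qquad V_i=a_i+(t-1)W_i,\qquad P(a_1,\dots,a_k)=0.$$

Suppose there is a solution. As $X$ is nonconstant, so is $t$. By Lemma 9, $(U_i,V_i)=\pm(X_{n_i},Y_{n_i})$ for some integer $n_i$. The nonconstant polynomial $t-1$ then divides the constant $a_i\mp n_i$, so $a_i=\pm n_i$. Moreover $|n_i|\le\deg U_i\le N$. Thus the $a_i$ are integers as required.

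Conversely, given such integers, take
$$t=s,\qquad(X,Y)=(X_N,Y_N),\qquad(U_i,V_i)=(X_{a_i},Y_{a_i}).$$
Lemma 9 provides the $W_i$. All intermediate results have degree at most $2N$, so this extends to a solution of the basic system.

**Case 2: $P$ involves $n$.** Use the same system, but give $t$ the domain $\mathcal D_1$. Add unknowns $n,b\in\mathbb R$ and $W\in\mathcal P_{2N}$ with
$$Y=n+(t-1)W,\qquad n=b^2,$$
and let the last equation be $P(n,a_1,\dots,a_k)=0$. Since $\deg t=1$ and $\deg X=N$, Lemma 9 gives $n=\pm N$. The equation $n=b^2$ then gives $n=N$. Both directions now follow as in Case 1, with $b=\sqrt N$ in the converse. $\square$

**Corollary 11.** *No algorithm decides, given a tight template $G$ with labels $0$ and $N$, whether $G(N)$ has a controllable realization for some $N\ge1$. When such an $N$ exists, the least one is not bounded by any computable function of the number of edges.*

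**Proof.** By Theorem 10, such an algorithm would solve Hilbert's tenth problem. A computable bound would yield such an algorithm, because the question is decidable for each fixed $N$. $\square$

The next two examples show what the exceptions to a negative verdict can look like.

**Example 12.** Take $P=n-a_1^2$. This gives one fixed graph, with weights $0$, $1$ and $N$, that is structurally uncontrollable for every $N$ and has a controllable realization exactly when $N$ is a perfect square. By the four squares theorem, the polynomial
$$P=n-(2+a_1^2+\dots+a_4^2)(2+a_5^2+\dots+a_8^2)$$
gives a graph that has one exactly when $N$ is composite.

**Example 13.** Apply Theorem 6 to $x\cdot x=y$, $1+1=y$, with $x,y\in\mathbb R$, and put $N=1$. The resulting first order pattern has a controllable realization. It has none with rational coefficients, because the passage from a unimodular realization to a solution in Section 3 uses only rational operations.

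A unimodular matrix describes the zero behavior, but the lower bounds also hold for systems with a free input. Append two variables $u,y$ and an equation
$$p(\tfrac d{dt})y=bu+cw_1,\qquad p\in\mathcal D_N,\quad b,c\in\mathcal D_0.$$
This raises the rank by one at every $\lambda$. The enlarged system is therefore controllable exactly when the original one is.

## 5 An algorithm and its efficiency

We now turn to exceptions to the positive verdict. The graph in this section is arbitrary, and need not have a matching that saturates $R$.

A *constant leaf* is a vertex that meets exactly one edge, that edge having weight zero. The algorithm is the leaf removal of Karp and Sipser [7], restricted to such leaves. Removing only column leaves amounts to the full row rank test of [6]. The point of Theorem 14 is that removal on both sides characterizes constant rank.

**Input:** A weighted bipartite graph $G=(R,C;E)$.

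**Output:** Whether every realization of $G$ is controllable.

1. While there is a constant leaf, delete it and its neighbor, with all their edges.
2. If no edge of positive weight remains, answer "yes". Otherwise answer "no".

**Theorem 14.** *The algorithm is correct and can be implemented with $O(|R|+|C|+|E|)$ operations.*

**Proof.** For the running time, maintain adjacency lists and a queue of the vertices that meet exactly one edge. Each vertex enters the queue at most once, and each edge is deleted at most once.

Suppose a row or column of $M$ has a single nonzero entry, and that this entry is constant. Let $M_1$ be obtained by deleting the row and the column of that entry. Then $\operatorname{rank}M(\lambda)=1+\operatorname{rank}M_1(\lambda)$ for all $\lambda$. As $M$ ranges over the realizations of $G$, the matrix $M_1$ ranges over those of the smaller graph.

We may therefore assume that $G$ has no constant leaf. We must show that every realization is controllable if and only if all weights are zero.

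**(If part:)** A constant matrix has constant rank.

**(Only if part:)** Let $e$ be an edge of positive weight. We construct a vertex set $W$ containing both ends of $e$, and real numbers $A_f$ on the edges, nonzero on those of weight zero, such that
$$\sum_{u\in W,\ uv\in E}A_{uv}=0\qquad\text{for every vertex }v.\tag{4}$$

Recall that a bridge is an edge that lies on no cycle. Delete all bridges of weight zero, and let $H$ be the component containing $e$. Every edge of weight zero in $H$ lies on a cycle of $G$. This cycle contains no bridge, so it lies in $H$. It has even length, and alternating values $\pm1$ on it sum to zero at each vertex. A generic linear combination of these assignments defines $A$ on $H$. It has sum zero at each vertex and is nonzero on all edges of weight zero.

Each edge $uv$ with $u\in H$ and $v\notin H$ is a bridge. Let $H_v$ be the component of $G-uv$ containing $v$. These subgraphs are disjoint from $H$ and from each other. Call a vertex of $H_v$ a *center* if it is on the same side of the bipartition as $v$. Every edge of $H_v$, and also the edge $uv$, meets exactly one center.

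At a center with at least two edges, choose nonzero values with sum zero. At a center with one edge, that edge has positive weight, and we give it the value zero. On the other components of $G$, give every edge the value one.

Let $W$ consist of the vertices of $H$ and the non-centers of all the $H_v$. For a vertex of $H$, the neighbors in $W$ are its neighbors in $H$. For a center, all neighbors lie in $W$. Every other vertex has no neighbor in $W$. This proves (4).

Let $M$ have the entry $A_f$ at an edge $f$ of weight zero, and $A_f+s+\dots+s^d$ at an edge $f$ of weight $d\ge1$. Let $x$ and $y$ be the indicator vectors of $W\cap C$ and $W\cap R$. By (4),
$$M(0)x=0,\qquad y^TM(0)=0.$$
Further, $y^TM'(0)x$ is the number of edges of positive weight with both ends in $W$, so it is positive.

Suppose $M$ were controllable. Its Smith form would be constant, so $x$ would extend to a polynomial vector $x(s)$ with $x(0)=x$ and $M(s)x(s)=0$. Differentiating at $0$ and multiplying by $y^T$ would give $y^TM'(0)x=0$. This contradiction shows that $M$ is an uncontrollable realization. $\square$

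## 6 State space systems

The constructions above depend on cancellation among the terms of highest degree in a determinant. The following observation shows why they have no counterpart for state space systems.

**Proposition 15.** *Suppose some matching of $G$ saturates $R$. Suppose also that $G_{nr}$ has a component with equally many rows and columns in which the largest weight of a perfect matching is positive and is attained only once. Then no realization of full row rank is controllable.*

**Proof.** Setting the entries on redundant edges to zero changes no maximal minor, and makes the matrix block diagonal. The determinant of the block of the given component therefore divides every maximal minor. It has positive degree, since the term of its heaviest matching cannot cancel. The rank falls at its roots. $\square$

In the graph of $[\,sI-A\ \ B\,]$ the diagonal edges have weight one and all others have weight zero. Every realization has full row rank. The diagonal edges are not redundant, and they form the unique heaviest perfect matching in each component of $G_{nr}$ with equally many rows and columns. A negative verdict of Proposition 2 is therefore final for these graphs. By Theorem 7, deciding whether it is final becomes hard as soon as general implicit first order equations are allowed.

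## 7 Conclusive remarks

The two verdicts of the test in [1] behave very differently once genericity is dropped. Whether every realization is controllable depends only on which weights are zero, and is decided in linear time. Whether some realization is controllable can depend on arithmetic properties of the weights. That question is $\exists\mathbb R$-complete for weights $0$ and $1$, NEXP-hard for weights in binary, and undecidable when a common order is left free. Neither sparsity nor the absence of redundant edges removes the difficulty.

Two questions remain open. We do not know the exact complexity for weights in binary, where we proved only NEXP-hardness and decidability. Also, the proof of Corollary 11 uses the fact that all nonconstant entries share one degree. We do not know whether the problem is decidable when each of them may have its own unspecified positive degree.
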